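\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\T}{\mathbb{T}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}

\title{On exact conditions for strong consistency in optional regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares (LS) estimate in a regression model whose errors form an optional local martingale, on a filtration without the usual conditions. Time is divided into the periods in which the observed information doubles, and the predictable characteristics of the normalized errors over these periods are arranged in decreasing order. We find the weakest monotone condition on these rearrangements that guarantees strong consistency. It replaces the summability condition of Abdelghani, Melnikov and Pak by conditions of entropy type. Whenever it fails, we construct a model with no larger rearranged characteristics in which the LS-estimate is inconsistent. As a consequence, Hill's principle for transferring limit theorems from independent to dependent sequences does not extend to the strong law of large numbers.
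\end{abstract}

\section{Introduction}
In a semimartingale regression model the error of the LS-estimate is a local martingale divided by a predictable increasing process. Strong consistency is therefore a Strong Law of Large Numbers (SLLN) with random normalization, and it can be studied for discrete and continuous time at once. The standard tool is the SLLN of Chow \cite{chow65} and Liptser \cite{lip}. For regression with errors of infinite variance, see Melnikov \cite{mel}.

Abdelghani, Melnikov and Pak \cite{amp} carried this approach over to filtrations that need not be complete or right-continuous. Their Theorem 3.2 gives strong consistency when a certain predictable integral is finite. As in \cite{chow65,lip}, the proof shows that an auxiliary martingale converges and then applies Kronecker's Lemma. Convergence is much more than the SLLN requires. For independent summands the gap was closed by Prokhorov \cite{pro}, Nagaev \cite{nag} and Martikainen \cite{mar}. For martingales there are further sufficient conditions (see \cite{chow67,stout,ego,kov}), but we know of no exact criterion that allows random characteristics and random normalization, even in discrete time.

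Our first result is a consistency theorem under three conditions (R1)--(R3). A special case shows the size of the gain. Let $\mathcal N(x)$ be the number of doubling periods in which the normalized errors have truncated variance greater than $x^2$, and let $\mathcal Q(x)$ be the total intensity of their jumps of modulus at least $x$. The hypotheses of \cite{amp,chow65,lip} force $\mathcal N(x)+\mathcal Q(x)=O(x^{-2})$ as $x\to0$. We show that it is enough to have
\begin{equation}\label{entropy}
\int_0^1\sqrt{\log(1+\mathcal N(x))}\,dx<\infty,\qquad \int_0^1\log(1+\mathcal Q(x))\,dx<\infty .
\end{equation}

Our second result is that (R1)--(R3) cannot be weakened: every sufficient condition that is monotone in the rearranged characteristics implies them. This necessity concerns classes of models, and an individual model may be consistent for other reasons. The criterion differs from the one for independent errors. In particular, Prokhorov's condition on the conditional variances does not imply the SLLN for conditionally Gaussian martingale differences.

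Section 2 describes the model and gives auxiliary results. Strong consistency is proved in Section 3 and optimality in Section 4. Section 5 contains an extension that also covers conditions of iterated logarithm type, followed by examples.

\section{The optional regression model and auxiliary results}
Let $(\Omega,\mathcal F,\mathbf F,\PP)$ be a stochastic basis on which the usual conditions are not assumed. We write $\mathcal M_{loc}$, $\mathcal V^+$ and $\mathcal A^+_{loc}$ for the optional local martingales, the increasing processes and the locally integrable increasing processes. The class $\mathcal P_s$ of strongly predictable processes consists of the predictable $A$ for which $(A_{t+})$ is optional. As in \cite{amp}, we observe
\begin{equation}\label{model}
X_t=(f\circ a_t)\,\theta+M_t,\qquad f\circ a_t=\int_{]0,t]}f^r_s\,da^r_s+\int_{[0,t[}f^g_s\,da^g_{s+}.
\end{equation}
Here $\theta\in\R$ is unknown, $a\in\mathcal A^+_{loc}\cap\mathcal P_s$, $M\in\mathcal M_{loc}$, $f^r$ is predictable and $f^g$ is optional. We assume that $F=f^2\circ a\in\mathcal A^+_{loc}\cap\mathcal P_s$ and $f\circ M\in\mathcal M_{loc}$. When $F_t>0$, the structural LS-estimate is
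\begin{equation}\label{ls}
\theta_t=F_t^{-1}(f\circ X_t)=\theta+F_t^{-1}(f\circ M_t).
\end{equation}

To treat both kinds of jumps together, we use the doubled time axis $\T=\{t,\,t+:t\ge0\}$, where $t<t+<s$ for $s>t$ (compare \cite{ks}). A process $Z$ with one-sided limits is extended to $\T$ by its right limits. We put $Z_{\tau-}=Z_{t-}$ for $\tau=t$, $Z_{\tau-}=Z_t$ for $\tau=t+$, and $\Delta Z_\tau=Z_\tau-Z_{\tau-}$. A function $H$ on $\Omega\times\T$ is called \emph{admissible} if $(H_t)$ is predictable and $(H_{t+})$ is optional. These are the integrands of the optional calculus. Examples are the pair $f$, any strongly predictable process, and $Z_-$ for optional $Z$. On $\Omega\times\T\times\R_0$, where $\R_0=\R\setminus\{0\}$, admissibility refers to the product with the Borel $\sigma$-algebra.

We use the following facts from Gal'chuk's calculus \cite{g81,g84}; see also \cite{am}.
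\begin{itemize}
\item The jump measure $\mu$ of $Y\in\mathcal M_{loc}$ on $\T\times\R_0$ has a compensator $\nu$, and $\EE\mu(E)=\EE\nu(E)$ for admissible sets $E$. Write $g*\nu_\tau$ for the integral of $g$ over $[0,\tau]\times\R_0$. If $g$ is admissible and $|g|\le c\,(y^2\wedge|y|)$, then $g*\nu$ is strongly predictable, of locally integrable variation, and $g*\mu-g*\nu\in\mathcal M_{loc}$.
\item If $H$ is admissible and locally bounded, then $H\circ Y\in\mathcal M_{loc}$. This process has jumps $H\Delta Y$ and continuous martingale part $H\circ Y^c$. If $J$ is an admissible random interval, then $1_J\circ Y_\tau$ is the increment of $Y$ over $J\cap[0,\tau]$.
\item Let $Z$ be an optional semimartingale with $Z_0=0$, and let $B\in\mathcal P_s$ have finite variation. Then
\[
BZ=B\circ Z+Z_-\circ B,
\]
\[
e^Z=1+e^{Z_-}\circ\Big(Z+\tfrac12\langle Z^c\rangle+\sum(e^{\Delta Z}-1-\Delta Z)\Big).
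\]
\end{itemize}

Now let $N\in\mathcal M_{loc}$ and $A\in\mathcal V^+\cap\mathcal P_s$, with $N_0=A_0=0$. Put
\[
Y=(1+A)^{-1}\circ N,
\]
and let $\mu,\nu$ refer to this process from now on. Define the \emph{blocks}
\[
I_k=\{\tau\in\T:2^k\le1+A_\tau<2^{k+1}\}=[s_k,s_{k+1}[\,,\qquad k\ge0,
\]
where $s_k=\min\{\tau:1+A_\tau\ge2^k\}$ and $\min\emptyset=\infty$. They are admissible intervals, possibly empty. Set
\[
Y^k=1_{I_k}\circ Y,\qquad w_k=\sup_\tau|Y^k_\tau|.
\]
The following form of the classical blocking argument takes the place of Kronecker's Lemma.

\begin{lemma}\label{block}
Almost surely on $\{A_\infty=\infty\}$, we have $A_t^{-1}N_t\to0$ if and only if $w_k\to0$.
\end{lemma}
\begin{proof}
Let $B=1+A$ and $N^k=1_{I_k}\circ N$. Integration by parts gives $N^k=BY^k-Y^k_-\circ B$. Since $B<2^{k+1}$ before $s_{k+1}$, we get $\sup|N^k|\le2^{k+2}w_k$. Hence, for $\tau\in I_k$,
\[
|N_\tau|/B_\tau\le4\sum_{i\le k}2^{i-k}w_i ,
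\]
and the right side tends to zero if $w_k\to0$.

Conversely, $Y^k=B^{-1}N^k-N^k_-\circ B^{-1}$, and $N^k$ vanishes before $s_k$. Therefore
\[
w_k\le2^{1-k}\sup|N^k|\le2^{2-k}\sup_{\tau<s_{k+1}}|N_\tau|,
\]
which tends to zero if $N/B\to0$.
\end{proof}

For $\lambda,u>0$ and an admissible interval $J$, put
\begin{align*}
\psi(y)&=(e^{\lambda|y|}-1-\lambda|y|)1_{\{|y|<u\}}+\lambda|y|1_{\{|y|\ge u\}},\\
K^{\lambda,u}(J)&=\frac{\lambda^2}2\int_Jd\langle Y^c\rangle+\int_{J\times\R_0}\psi(y)\,d\nu,\\
Z^{J,u}&=1_J\circ Y-(1_J\,y1_{\{|y|\ge u\}})*\mu .
\end{align*}
Thus $Z^{J,u}$ is the increment of $Y$ over $J$ with the jumps of modulus at least $u$ removed. The next lemma is the usual exponential supermartingale bound (see, for instance, \cite{fre}), written in the optional setting.

\begin{lemma}\label{expo}
If $p,q>0$ are constants and $K^{\lambda,u}(J)\le p$, then
\[
\PP\{\sup|Z^{J,u}|\ge(p+q)/\lambda\}\le2e^{-q}.
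\]
\end{lemma}
\begin{proof}
Let $U=\exp(\lambda Z^{J,u})$, $K_\tau=K^{\lambda,u}(J\cap[0,\tau])$ and
\[
g(y)=(e^{\lambda y}-1-\lambda y)1_{\{|y|<u\}}-\lambda y1_{\{|y|\ge u\}}.
\]
By the change of variables formula, $U=1+U_-\circ(L+G)$, where
\[
L=\lambda1_J\circ Y+(1_Jg)*(\mu-\nu),\qquad G=\tfrac{\lambda^2}2\,1_J\circ\langle Y^c\rangle+(1_Jg)*\nu .
\]
Here $L\in\mathcal M_{loc}$, and $K-G$ is increasing because $|g|\le\psi$. Moreover $de^{-K}\le-e^{-K}dK$, since $1-e^{\Delta K}\le-\Delta K$. Integration by parts yields
\[
e^{-K}U=1+(e^{-K}U_-)\circ(L+G)+U_-\circ e^{-K}\le1+(e^{-K}U_-)\circ L .
\]
The right side is a nonnegative local martingale starting from $1$. Its supremum is at least $e^q$ with probability at most $e^{-q}$. The same argument applies to $-Y$.
\end{proof}

\begin{lemma}\label{count}
Let $E\subseteq\{|y|\ge x\}$ be admissible, where $x>0$, and let $\nu(E)\le c$ for a constant $c$. Then $\PP\{\mu(E)\ge s\}\le\min(c/s,\,c^s)$ for every integer $s\ge1$.
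\end{lemma}
\begin{proof}
The first bound is Markov's inequality. For the second, let $E_s$ be the admissible set of $(\tau,y)\in E$ with $1_E*\mu_{\tau-}=s-1$. Then
\[
\PP\{\mu(E)\ge s\}=\EE\mu(E_s)=\EE\nu(E_s)\le c\,\PP\{\mu(E)\ge s-1\},
\]
and the bound follows by induction.
\end{proof}

\section{Strong Consistency}
We describe the $k$-th block by its truncated variance and its jump intensities,
\[
V_k=\int_{I_k}d\langle Y^c\rangle+\int_{I_k\times\R_0}(y^2\wedge|y|)\,d\nu,\qquad Q_k(x)=\nu(I_k\times\{|y|\ge x\}).
\]
Let $\D=\{1,\frac12,\frac14,\dots\}$. For $n\ge1$ and $x\in\D$, let $v_n$ be the $n$-th largest of the $V_k$, and $m_n(x)$ the $n$-th largest of the $Q_k(x)$. Precisely,
\[
v_n=\inf\{z\ge0:\#\{k:V_k>z\}<n\},
\]
and likewise for $m_n(x)$. We call $(v_n,m_n(x))$ the \emph{profile} of $(N,A)$. It is random, and it does not depend on the order in which the blocks occur.

In general, a \emph{profile} is any family of numbers $v_n,m_n(x)\in[0,\infty[$ that is nonincreasing in $n$ and in $x$ and satisfies $x^2m_n(x)\le v_n$. The profile of $(N,A)$ is of this kind when $\sup_kV_k<\infty$. One profile is \emph{dominated} by another if it is entrywise no larger.

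We use the scales $n_j=2^{2^j}$, $j\ge0$, familiar from chaining \cite{tal}. Note that $n_{j+1}=n_j^2$. With $\sup\emptyset=0$, put
\begin{align*}
\rho_j&=\sup\Big\{\frac{2^jx}{\log(e+2^j/m_{n_j}(x))}:\ x\in\D,\ m_{n_j}(x)\ge n_j^{-1/16}\Big\},\\
\kappa(j,l)&=\sup\Big\{x\in\D:\ \sum_{r\le n_l}m_r(x)\ge n_j\Big\},\qquad j<l.
\end{align*}
Both suprema are attained when they are positive. A profile is called \emph{regular} if
\begin{align}
&\sum_j\sqrt{2^jv_{n_j}}<\infty,\tag{R1}\\
&\sum_j\rho_j<\infty,\tag{R2}\\
&\sum_i\kappa(j_i,j_{i+1})<\infty\quad\text{for every sequence }j_1<j_2<\cdots.\tag{R3}
\end{align}
These conditions control, in turn, Gaussian fluctuations, clusters of jumps and isolated jumps. A profile dominated by a regular one is regular. If $\sup_kV_k=\infty$, the profile of $(N,A)$ is regarded as not regular.

Let $\Gamma_j$ be the supremum of $\sum_{i<s}\kappa(j_i,j_{i+1})$ over all finite sequences $j\le j_1<\dots<j_s$. Condition (R3) is equivalent to $\Gamma_j\to0$. Indeed, if $\Gamma_j$ does not tend to zero, finite sequences can be concatenated into one with a divergent sum, and the converse is clear. Concatenation also gives
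\begin{equation}\label{super}
\kappa(j,l)+\Gamma_l\le\Gamma_j,\qquad j<l.
\end{equation}
In particular,
\begin{equation}\label{total}
\sum_{r\ge1}m_r(x)\le n_j\quad\text{whenever }x\in\D\text{ and }x>\Gamma_j .
\end{equation}

\begin{theorem}\label{slln}
Almost surely on the set where $A_\infty=\infty$ and the profile of $(N,A)$ is regular, $A_t^{-1}N_t\to0$ as $t\to\infty$.
\end{theorem}
\begin{proof}
We shall find levels $z_j\downarrow0$ such that at most $n_{j+1}$ blocks have $w_k\ge z_j$. The profile depends on the whole future, so we first obtain estimates that hold simultaneously for all parameters in a finite grid.

Let $S^k_\tau=\sup_{\tau'\le\tau}|Y^k_{\tau'}|$. For $\zeta>0$ put
\[
\sigma_k(\zeta)=\min\{\tau:S^k_\tau\ge\zeta\},\qquad J_k(\zeta)=I_k\,\cap\,]\sigma_k(\zeta),\infty[\,,
\]
and let $J_k(0)=I_k$. These intervals are admissible, and $J_k(\zeta)$ is empty if $w_k<\zeta$. Let
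\[
G_j=\{i2^{-j}:0\le i\le2^j\},\qquad \D_j=\D\cap[4^{-j},1].
\]

\emph{Step 1. Almost surely, the following two statements hold for all large $j$.}
\begin{itemize}
\item[(a)] Let $\zeta\in G_j$, $x\in\D_j$ and $L\ge0$. If $\sum_{k\le L,\,w_k\ge\zeta}Q_k(x)\le n_j$, then at most $4^jn_j$ of the intervals $J_k(\zeta)$, $k\le L$, contain a jump of $Y$ of modulus at least $x$.
\item[(b)] Let $\zeta\in G_j\setminus\{0\}$ and $1/\lambda,u\in\D_j$. Suppose that $k$ is among the first $n_{j+2}$ indices with $w_k\ge\zeta$, and that
\begin{equation}\label{good}
K^{\lambda,u}(I_k)<2^{j+1},\qquad Q_k(u)<n_j^{-1/16}.
\end{equation}
Then $\sup|Z^{J_k(\zeta),u}|\le8\cdot2^j/\lambda$, and $J_k(\zeta)$ contains at most $64$ jumps of modulus at least $u$.
\end{itemize}

For (a), let $E=\bigcup_kJ_k(\zeta)\times\{|y|\ge x\}$ and $E'=\{(\tau,y)\in E:1_E*\nu_\tau\le n_j\}$. The set $E'$ is admissible and $\nu(E')\le n_j$. By Lemma \ref{count}, $\mu(E')<4^jn_j$ outside an event of probability at most $4^{-j}$. There are $(2^j+1)(2j+1)$ pairs $(\zeta,x)$, so the Borel--Cantelli lemma applies. Under the hypothesis of (a), $E$ and $E'$ coincide over $I_0\cup\dots\cup I_L$. This proves (a).

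For (b), consider the admissible function $C_\tau=\#\{k:\sigma_k(\zeta)<\tau\}$. On $J_k(\zeta)$ it equals $\#\{k'\le k:w_{k'}\ge\zeta\}$. Given $r\le n_{j+2}$, let $J$ be the union over $k$ of the sets of $\tau\in J_k(\zeta)$ such that $C_\tau=r$ and
\[
K^{\lambda,u}(I_k\cap[0,\tau])<2^{j+1},\qquad\nu\big((I_k\cap[0,\tau])\times\{|y|\ge u\}\big)<n_j^{-1/16}.
\]
Then $J$ is admissible. It is either empty or an initial segment of $J_k(\zeta)$, where $k$ is the $r$-th index with $w_k\ge\zeta$. It equals $J_k(\zeta)$ if this $k$ satisfies \eqref{good}. By Lemmas \ref{expo} and \ref{count}, the conclusions of (b) fail for $J$ with probability at most
\[
2e^{-6\cdot2^j}+n_j^{-65/16}\le3n_j^{-65/16}.
\]
There are $2^j(2j+1)^2n_j^4$ choices of $(\zeta,\lambda,u,r)$, so (b) also follows from the Borel--Cantelli lemma.

The rest of the proof is pathwise. Fix an outcome for which Step 1 holds, $A_\infty=\infty$ and the profile is regular.

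\emph{Step 2. Choice of $\lambda$ and $u$.} Let $\varepsilon_j$ be the smallest integer power of $2$ that is at least
\[
\max\big(2^{-j},\ \sqrt{2^jv_{n_j}},\ 4\rho_j\big).
\]
By (R1) and (R2), $\sum_j\varepsilon_j<\infty$. Take $j$ large and put $\lambda=2^j/\varepsilon_j$, so that $1/\lambda\in\D_j$. Let $u$ be the smallest $x\in\D$ with $x\ge1/\lambda$ and $m_{n_j}(x)<n_j^{-1/16}$. It exists because \eqref{total} gives $m_n(1)=O(1/n)$.

Call the block $k$ \emph{ordinary} if $V_k\le v_{n_j}$ and $Q_k(x)\le m_{n_j}(x)$ for all $x\in\D_j$. All but at most $(2j+2)n_j$ blocks are ordinary. We claim that ordinary blocks satisfy \eqref{good}. Only the first inequality needs proof.

If $|y|<1/\lambda$ or $|y|\ge u$, then $\psi(y)\le\lambda^2(y^2\wedge|y|)$. These jumps and the continuous part together contribute at most $\lambda^2v_{n_j}\le2^j$ to $K^{\lambda,u}(I_k)$. Next, let $x=2^i/\lambda<u$, where $i\ge0$. Then $m_{n_j}(x)\ge n_j^{-1/16}$, and the definition of $\rho_j$ gives
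\[
\log\big(e+2^j/m_{n_j}(x)\big)\ge2^jx/\rho_j\ge2^{i+2}.
\]
Hence $m_{n_j}(x)\le2^{j+1}\exp(-2^{i+2})$. On $\{x\le|y|<2x\}$ we have $\psi\le\exp(2^{i+1})$. So the remaining jumps contribute at most $2^{j+1}\sum_{i\ge0}\exp(-2^{i+1})<2^j$, and the claim follows.

\emph{Step 3. Downward induction.} Put $z_\infty=\Gamma_\infty=0$ and
\[
z_j=140\Big(\sum_{i\ge j}\varepsilon_i+\Gamma_j+\Gamma_{j+1}+\Gamma_{j+2}\Big).
\]
Then $z_j\downarrow0$. Since $\Gamma$ is nonincreasing,
\begin{equation}\label{gap}
z_j-z_l\ge140\,(\varepsilon_j+\Gamma_j-\Gamma_{l+2}),\qquad j<l\le\infty .
\end{equation}
Choose $j_0$ so that, for $j\ge j_0$, Steps 1 and 2 apply, $z_j<1$, and $(2^j+1)4^j+2j+2\le n_j$. We prove that for every $L$
\begin{equation}\label{claim}
\#\{k\le L:w_k\ge z_j\}\le n_{j+1},\qquad j\ge j_0 .
\end{equation}
This is trivial when $n_{j+1}>L$. Fix $j\ge j_0$ and assume it for all larger indices.

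For $\zeta\in G_j$, let $l(\zeta)$ be the least $l\ge j$ with $z_{l+1}\le\zeta$, where $l(0)=\infty$. Let $x(\zeta)$ be the smallest element of $\D$ that is strictly greater than $\max(\Gamma_j-\Gamma_{l(\zeta)+2},\,2^{-j})$. Then $x(\zeta)\in\D_j$ and
\begin{equation}\label{size}
x(\zeta)\le2\varepsilon_j+2(\Gamma_j-\Gamma_{l(\zeta)+2}).
\end{equation}
Let $\zeta>0$ and $l=l(\zeta)$. By the induction hypothesis, at most $n_{l+2}$ indices $k\le L$ have $w_k\ge\zeta$. By \eqref{super}, $x(\zeta)>\kappa(j,l+2)$. Therefore
\[
\sum_{k\le L,\ w_k\ge\zeta}Q_k(x(\zeta))\le\sum_{r\le n_{l+2}}m_r(x(\zeta))\le n_j .
\]
For $\zeta=0$ the left side is at most $n_j$ by \eqref{total}. Thus (a) applies to every pair $(\zeta,x(\zeta))$. It follows that, with at most $\big((2^j+1)4^j+2j+2\big)n_j\le n_{j+1}$ exceptions, every block $k\le L$ is ordinary and satisfies
\begin{equation}\label{jumps}
|\Delta Y_\tau|<x(\zeta)\qquad\text{for all }\zeta\in G_j\text{ and }\tau\in J_k(\zeta).
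\end{equation}
It remains to show that $w_k<z_j$ for such a block.

Let $\bar\zeta$ be the smallest point of $G_j$ with $\bar\zeta\ge z_{j+1}$. Then $l(\bar\zeta)=j$ and $\bar\zeta<z_{j+1}+2^{-j}<z_j$. We may therefore assume that $w_k>\bar\zeta$. In this case $\sigma=\sigma_k(\bar\zeta)$ belongs to $I_k$, and $S^k_{\sigma-}\le\bar\zeta$.

We first bound the position at time $\sigma$. Let $\zeta$ be the largest point of $G_j$ strictly below $S^k_{\sigma-}$, with $\zeta=0$ if $S^k_{\sigma-}=0$. Then $\sigma\in J_k(\zeta)$ and $\zeta<z_{j+1}$. Hence $l:=l(\zeta)>j$ and $\zeta\le z_l$. From \eqref{size} and \eqref{jumps},
\[
S^k_\sigma\le\zeta+2^{-j}+x(\zeta)\le z_l+3\varepsilon_j+2(\Gamma_j-\Gamma_{l+2}).
\]

Next we bound the movement after $\sigma$. By the induction hypothesis, $k$ is among the first $n_{j+2}$ indices with $w_k\ge\bar\zeta$. Statement (b), with $\lambda,u$ from Step 2, together with \eqref{size} and \eqref{jumps} gives
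\[
\sup_{\tau>\sigma}|Y^k_\tau-Y^k_\sigma|\le8\varepsilon_j+64\,x(\bar\zeta)\le136\,\varepsilon_j+128(\Gamma_j-\Gamma_{j+2}).
\]
Adding the two bounds and using \eqref{gap}, we obtain
\[
w_k\le z_l+139\,\varepsilon_j+130(\Gamma_j-\Gamma_{l+2})<z_j .
\]
This proves \eqref{claim}. Since $j_0$ and $z_j$ do not depend on $L$, we conclude that $w_k\to0$. Lemma \ref{block} completes the proof.
\end{proof}

The \emph{profile of the model} \eqref{model} is that of $N=f\circ M$ and $A=F$. In terms of the data of the model, let $h=f/(1+F)$, and let $\nu^M$ be the compensator of the jump measure of $M$ on $\T\times\R_0$. Then
\begin{align*}
V_k&=\int_{I_k}h^2\,d\langle M^c\rangle+\int_{I_k\times\R_0}\big(|hy|^2\wedge|hy|\big)\,d\nu^M,\\
Q_k(x)&=\nu^M\{(\tau,y):\tau\in I_k,\ |h_\tau y|\ge x\}.
\end{align*}

\begin{theorem}\label{main}
In the model \eqref{model}, $\theta_t\to\theta$ almost surely on the set where $F_\infty=\infty$ and the profile is regular.
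\end{theorem}
\begin{proof}
Apply Theorem \ref{slln} to the error term in \eqref{ls}.
\end{proof}

Simpler sufficient conditions can be stated through the functions
\[
\mathcal N(x)=\#\{k:V_k>x^2\}=\#\{n:v_n>x^2\},\qquad\mathcal Q(x)=\sum_kQ_k(x).
\]

\begin{corollary}\label{cor}
We have $\theta_t\to\theta$ almost surely on the set where $F_\infty=\infty$ and either \eqref{entropy} holds, or for some $r>0$
\begin{equation}\label{power}
\sum_kV_k^r<\infty,\qquad\int_0^1\log\log(e+\mathcal Q(x))\,dx<\infty .
\end{equation}
\end{corollary}
\begin{proof}
In both cases $\sup_kV_k<\infty$. The identity
\[
\sum_j\sqrt{2^jv_{n_j}}=\int_0^\infty\sum_{j:\,n_j\le\mathcal N(x)}2^{j/2}\,dx
\]
shows that (R1) is equivalent to the first condition in \eqref{entropy}, which has the form of Dudley's entropy condition \cite{dud}. This condition also holds under \eqref{power}.

Let $\xi_j=\sup\{x\in\D:\mathcal Q(x)\ge n_j\}$. Then $\kappa(j,l)\le\xi_j$. Every $x$ admitted in the definition of $\rho_j$ has $\mathcal Q(x)\ge n_j^{15/16}$, and so $x\le\xi_{j-1}$. By the same interchange of sum and integral, \eqref{entropy} gives $\sum_j2^j\xi_j<\infty$. This implies (R2) and (R3).

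Similarly, \eqref{power} gives $\sum_j\xi_j<\infty$, hence (R3). For $x\ge4^{-j}$ we now have $m_{n_j}(x)\le16^jv_{n_j}=O(16^jn_j^{-1/r})$. For large $j$ the logarithm in $\rho_j$ is then at least $c2^j$, with $c>0$. Thus $\rho_j\le\max(2^{-j},\xi_{j-1}/c)$, and (R2) follows.
\end{proof}

\begin{remark}\rm
Since $y^2\wedge|y|\le|y|^q$ for $q\in[1,2]$, the hypotheses of Theorems 3.1 and 3.2 of \cite{amp} imply $\sum_kV_k<\infty$. So does Liptser's condition \cite{lip}. In that case $\mathcal N(x)+\mathcal Q(x)=O(x^{-2})$. By contrast, \eqref{entropy} allows, for any $\delta>0$,
\[
\mathcal N(x)\asymp\exp\big(x^{-2}|\log x|^{-2-\delta}\big),\qquad\mathcal Q(x)\asymp\exp\big(x^{-1}|\log x|^{-1-\delta}\big)
\]
as $x\to0$. The Brunk--Chow condition $\sum_nn^{-r-1}\EE|\Delta N_n|^{2r}<\infty$, $r\ge1$, for discrete time and $A_n=n$ (see \cite{chow67}) is also covered. By Jensen's and Markov's inequalities it gives $\sum_kV_k^r<\infty$ and $\mathcal Q(x)=O(x^{-2r})$ almost surely.
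\end{remark}

\section{Optimality of the conditions}
We now show that consistency can fail below every profile that is not regular. The simplest regression model is enough for this:
\begin{equation}\label{simple}
X_t=\theta t+M_t,\qquad\theta_t=X_t/t .
\end{equation}

\begin{theorem}\label{sharp}
Let $(v_n,m_n(x))$ be a nonrandom profile that is not regular. Then there is a c\`adl\`ag martingale $M$, with $\EE M_t^2<\infty$ for all $t$, such that almost surely the profile of the model \eqref{simple} is dominated by $(v_n,m_n(x))$ and $\theta_t$ does not converge to $\theta$. If {\rm(R1)} fails, $M$ can be taken continuous.
\end{theorem}
\begin{proof}
Here $I_k=[2^k-1,2^{k+1}-1[$. We construct $Y$ and set $M_t=\int_0^t(1+s)\,dY_s$. By Lemma \ref{block}, inconsistency follows if $w_k\ge1$ infinitely often.

\emph{The construction.} A \emph{trial} is a process on a unit time interval of one of two kinds: a Wiener process with a given variance, or a compensated Poisson process with a given intensity and a given jump size in $\D$. \emph{Stage} $i\ge1$ consists of a \emph{gain} $g_i>0$ and a list of $R_i$ trials. All trials are independent. A trial of stage $i$ \emph{succeeds} if its increment is at least $g_i$. Let $E_i$ be the expected number of successes in the list. Suppose that, with $R_0=16$,
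\begin{equation}\label{stages}
\sum_ig_i=\infty,\qquad E_i\ge2R_{i-1}\quad(i\ge1).
\end{equation}
Then $R_i\ge2R_{i-1}$. By Chebyshev's inequality, the list of stage $i$ has fewer than $R_{i-1}$ successes with probability at most $2/R_{i-1}$. These bounds sum to at most $1/4$.

Divide the stages into consecutive finite groups, each with total gain at least $1$. For the group $\{i',\dots,i''\}$ reserve $R_{i''}$ blocks, located after those reserved earlier and each longer than $i''-i'+1$. At the start of each of these blocks, $Y$ follows the next unused trial of stage $i''$. After a success at a stage $i>i'$, it follows the next unused trial of stage $i-1$, if one is left. In every other case $Y$ stays constant until the block ends. It is also constant on blocks that are not reserved. Each new trial is independent of the past, so $Y$ and $M$ are martingales in the natural filtration of $Y$, with finite second moments.

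With probability at least $3/4$, every stage $i$ of the group has at least $R_{i-1}$ successes in its list. By downward induction on $i$, all trials of the group are then used. Some block succeeds at every stage and has $w_k\ge1$. Different groups are independent, so this happens infinitely often almost surely.

A Wiener trial adds its variance to $V_k$. A Poisson trial with jump size $x'$ and intensity $q$ adds $x'^2q$ to $V_k$, and adds $q$ to $Q_k(x)$ for $x\le x'$. Each block contains at most one trial of each stage. It remains to choose stages satisfying \eqref{stages} so that, for every $n$,
\begin{equation}\label{dom}
V_k\le v_n\quad\text{and}\quad Q_k(x)\le m_n(x)\ \ (x\in\D)
\end{equation}
for all $k$ with fewer than $n$ exceptions.

\emph{Case 1: {\rm(R1)} fails.} Let $\tilde v_j=\min(v_{n_j},2^{-j})$ and $d_j=\tilde v_j-\tilde v_{j+1}$. Since $\sqrt{\tilde v_j}\le\sum_{l\ge j}\sqrt{d_l}$,
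\[
\infty=\sum_j\sqrt{2^j\tilde v_j}\le4\sum_l\sqrt{2^ld_l}.
\]
To each $j$ with $d_j>0$ assign $n_j/2$ Wiener trials of variance $d_j$, and the gain $\frac12\sqrt{2^jd_j}$. For large $j$, the probability of success is at least $\exp(-2^j/4)\ge n_j^{-3/5}$.

As stages we take the large $j$ of one parity, in increasing order, choosing the parity so that the sum of the gains diverges. The expected number of successes is at least $n_j^{2/5}/2\ge n_{j-2}$, so \eqref{stages} holds.

Given $n$, let $j_*$ be the least $j$ with $n_j\ge n$. The number of trials with $j<j_*$ is at most $\sum_{j<j_*}n_j/2<n$. A block containing none of them has $V_k\le\sum_{j\ge j_*}d_j\le v_n$. This proves \eqref{dom}.

\emph{Case 2: {\rm(R1)} holds and {\rm(R2)} fails.} Now let $d_l=v_{n_l}-v_{n_{l+1}}$, and put
\[
\alpha_j=\sum_{l\ge j}2^{(j-l)/2}d_l,\qquad\beta_j=\sum_{l\ge j}2^{(l-j)/2}d_l .
\]
The Cauchy--Schwarz inequality gives $v_{n_j}^2\le\alpha_j\beta_j$. Summing geometric series, we also get
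\[
\sum_{j\ge i}\alpha_j\le4v_{n_i},\qquad\sum_j\sqrt{2^j\beta_j}\le7\sum_l\sqrt{2^ld_l}<\infty .
\]
Keep only the $j$ with $\rho_j>\sqrt{2^j\beta_j}$. The sum of $\rho_j$ over these still diverges. Let $x_j$ attain the supremum that defines $\rho_j$. Since $\rho_j\le2^jx_j$, we have $\beta_j<2^jx_j^2$. Put
\[
m=\min(m_{n_j}(x_j),2^j),\qquad z=2^j/m,\qquad\ell=\log(e+z),
\]
\[
q_j=\frac{m^2}{2^{j+6}}=\frac{2^j}{64z^2},\qquad s=\Big\lceil\frac{2^j}{16\ell}\Big\rceil .
\]
Assign to $j$ the gain $\rho_j/64$ and $n_j/2$ Poisson trials with jump size $x_j$ and intensity $q_j$.

Since $m\ge n_j^{-1/16}$, for large $j$ we have $\ell\le2^j/16$, and hence $s\le2^j/(8\ell)$. Since $z\ge1$, we have $1\le\ell\le2z^2$ and $8z^2\le e^{3\ell}$. Consequently $e^{-3\ell}\le q_j/s\le1/2$. Also $\rho_j\le2^{j+1}x_j/\ell$, because $\log(e+1)<2$. A trial with exactly $s$ jumps therefore has increment $x_j(s-q_j)\ge x_js/2\ge\rho_j/64$. The probability of this event is at least
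\[
e^{-q_j}(q_j/s)^s\ge\exp\big(-(\tfrac1{64}+\tfrac38)2^j\big)\ge n_j^{-3/5}.
\]
Choosing the large $j$ of one parity as in Case 1, we obtain \eqref{stages}.

Define $j_*$ as before. Again fewer than $n$ trials have $j<j_*$. For a block containing none of them, summing over the chosen $j\ge j_*$ gives
\begin{align*}
V_k&\le\sum_jx_j^2q_j\le\sum_j\frac{v_{n_j}^2}{2^{j+6}x_j^2}\le\frac1{64}\sum_{j\ge j_*}\alpha_j\le v_n,\\
Q_k(x)&\le\sum_j\frac{\min(m_n(x),2^j)^2}{2^{j+6}}\le\frac{4m_n(x)}{64}.
\end{align*}
This proves \eqref{dom}.

\emph{Case 3: {\rm(R3)} fails.} Take a sequence violating (R3), and consider its pairs $(j,l)$ of consecutive terms. Discard the pairs with $\kappa(j,l)\le2^{-j}$, keep a suitable alternate half of the rest, and drop finitely many. We obtain $j_1<l_1<j_2<l_2<\cdots$, with $j_1$ as large as we wish, such that
\[
x_i:=\kappa(j_i,l_i)>2^{-j_i},\qquad\sum_ix_i=\infty .
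\]
Let $c_i=8^{j_i}$, $R_i=n_{l_i}$ and $g_i=x_i/2$. The $r$-th trial of stage $i$ is a Poisson trial with jump size $x_i$ and intensity
\[
q_{i,r}=m_{c_ir}(x_i)/c_i .
\]
Since $m_1(x_i)\le4^{j_i}v_1$, we may assume that $q_{i,r}\le1/2$. The trial then succeeds whenever it has a jump, which occurs with probability at least $q_{i,r}/2$. By monotonicity,
\[
c_i\sum_{r\le R_i}m_{c_ir}(x_i)\ge\sum_{r\le R_i}m_r(x_i)-c_im_1(x_i)\ge n_{j_i}-32^{j_i}v_1 .
\]
Hence, if $j_1$ is large,
\[
E_i\ge\frac{n_{j_i}-32^{j_i}v_1}{2\cdot64^{j_i}}\ge2n_{j_i-1}\ge2R_{i-1},
\]
and \eqref{stages} holds. Finally, $\sum_i1/c_i<1$. So fewer than $n$ trials have $c_ir<n$. A block containing none of them satisfies $V_k\le\sum_iv_n/c_i$ and $Q_k(x)\le\sum_im_n(x)/c_i$. This proves \eqref{dom}.
\end{proof}

Theorems \ref{main} and \ref{sharp} together give the exact criterion.

\begin{corollary}\label{exact}
Let $\mathcal C$ be a class of profiles that contains every profile dominated by one of its members. The following are equivalent.
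\begin{itemize}
\item[(i)] The LS-estimate is strongly consistent in every model \eqref{model} in which, almost surely, $F_\infty=\infty$ and the profile belongs to $\mathcal C$.
\item[(ii)] Every profile in $\mathcal C$ is regular.
\end{itemize}
\end{corollary}

For continuous errors we can also say exactly which series may replace the series $\sum_kV_k$ used in \cite{amp}.

\begin{corollary}\label{test}
Let $\Phi$ be nondecreasing on $[0,\infty[$, with $\Phi(0)=0$ and $\Phi>0$ elsewhere. The almost sure conditions $F_\infty=\infty$ and $\sum_k\Phi(V_k)<\infty$ imply strong consistency in all models with continuous $M$ if and only if
\[
\int_0^1\sqrt{\log\big(1+1/\Phi(x^2)\big)}\,dx<\infty .
\]
\end{corollary}
\begin{proof}
We have $\mathcal Q=0$ and $\mathcal N(x)\le\sum_k\Phi(V_k)/\Phi(x^2)$. If the integral converges, Corollary \ref{cor} applies.

Suppose that it diverges. Let $m_n=0$, and let $(v_n)$ contain $b_l=\lfloor2^{-l}/\Phi(4^{-l})\rfloor$ copies of $4^{-l}$ for each $l\ge0$. Then $\sum_n\Phi(v_n)\le2$. Since $1+1/\Phi(4^{-l})\le2^{l+1}(1+b_l)$, we get $\sum_l2^{-l}\sqrt{\log(1+b_l)}=\infty$. As $\#\{n:v_n>x^2\}\ge b_l$ for $x<2^{-l}$, condition (R1) fails. Theorem \ref{sharp} provides a continuous inconsistent model with $\sum_k\Phi(V_k)\le2$.
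\end{proof}

\section{Further extensions and examples}
A profile ignores the positions of the blocks. Conditions of iterated logarithm type, such as those that follow from \cite{stout}, use these positions and so lie outside Corollary \ref{exact}. The two kinds of information can be combined.

For each $\delta\in\D$, fix nonrandom numbers $p_k=p_k(\delta)>0$ with $\sum_ke^{-p_k}<\infty$. Call the block $k$ \emph{$\delta$-quiet} if $K^{p_k/\delta,\,\delta}(I_k)<p_k$.

\begin{theorem}\label{ext}
In the model \eqref{model}, $\theta_t\to\theta$ almost surely on the set where $F_\infty=\infty$ and, for every $\delta\in\D$, the following holds: $\mathcal Q(\delta)<\infty$, and the profile obtained by setting $V_k=Q_k=0$ for all $\delta$-quiet blocks is regular.
\end{theorem}
\begin{proof}
Fix $\delta$ and let $J_k=\{\tau\in I_k:K^{p_k/\delta,\,\delta}(I_k\cap[0,\tau])<p_k\}$. By Lemma \ref{expo} and the Borel--Cantelli lemma, $\sup|Z^{J_k,\delta}|<2\delta$ for large $k$. On $\{\mathcal Q(\delta)<\infty\}$ the process $Y$ has only finitely many jumps of modulus at least $\delta$. This follows from Lemma \ref{count}, applied to the sets $\{|y|\ge\delta,\ 1_{\{|y|\ge\delta\}}*\nu_\tau\le c\}$, $c=1,2,\dots$. Hence $\sup|1_{J_k}\circ Y|<2\delta$ for large $k$.

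Let $N'=1_{\bigcup_k(I_k\setminus J_k)}\circ N$. Its block characteristics vanish on quiet blocks and do not exceed those of $N$ on the others. By Theorem \ref{slln} and Lemma \ref{block}, $\sup|1_{I_k\setminus J_k}\circ Y|\to0$. Thus $\limsup_kw_k\le2\delta$ for every $\delta\in\D$, and Lemma \ref{block} applies.
\end{proof}

By \eqref{total}, Theorem \ref{ext} contains Theorem \ref{main}. Taking $p_k=2\log(k+2)$, it covers the case where $V_k=o(1/\log k)$ and the jumps of $Y$ in $I_k$ have a predictable bound of order $o(1/\log k)$. Taking $p_k=\delta^2/\bar V_k$, it covers continuous errors with $V_k\le\bar V_k$, where the $\bar V_k>0$ are \emph{nonrandom} and satisfy Prokhorov's condition
\begin{equation}\label{prok}
\sum_k\exp(-\varepsilon/\bar V_k)<\infty\quad\text{for all }\varepsilon>0 .
\end{equation}
The first example shows that nonrandomness is essential here.

\begin{example}\textbf{Conditionally Gaussian errors.}\rm\
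Hill \cite{hill} proved the following principle. Suppose that a condition on the laws of independent variables forces their partial sums to converge almost surely. Then the partial sums of an arbitrary sequence converge almost surely on the set where its conditional laws, given the past, satisfy the same condition. We show that this is false for the conclusion $n^{-1}(\eta_1+\dots+\eta_n)\to0$.

Take $m_n=0$ and $v_n=1/(\log(n+2)\log\log(n+16))$. Then $\sqrt{2^jv_{n_j}}\asymp j^{-1/2}$, so (R1) fails. Let $Y$ be the process from Case 1 of Theorem \ref{sharp}, and put $\eta_n=(1+n)(Y_n-Y_{n-1})$. The trials have integer endpoints, and their selection depends only on earlier increments. So, given $\eta_1,\dots,\eta_{n-1}$, the variable $\eta_n$ is centered normal with some variance $\gamma_n\ge0$, and
\[
\sum_{n\in I_k}\gamma_n/(1+n)^2=V_k .
\]
By domination, the random sequence $(V_k)$ satisfies \eqref{prok}, with the convention $e^{-\infty}=0$.

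Independent centered normal variables whose variances have this property obey the SLLN. This follows from Lemma \ref{block}, with $A_t=\lfloor t\rfloor$, and the bound $\PP\{w_k\ge\varepsilon\}\le2\exp(-\varepsilon^2/(2V_k))$. For our sequence, however, $w_k\ge1$ infinitely often, also along integer times. By the same lemma, $n^{-1}(\eta_1+\dots+\eta_n)$ almost surely does not tend to zero.
\end{example}

\begin{example}\textbf{Isolated jumps.}\rm\
Let $v_n=n^{-1/2}$, and let $m_n(x)=n^{-1/2}$ for $x\le1/\log\log(n+16)$ and $m_n(x)=0$ otherwise. Then (R1) holds and $\rho_j=0$. However, $\kappa(j,j+1)\ge c/j$ for some $c>0$ and all $j\ge1$, so (R3) fails. Theorem \ref{sharp} gives an inconsistent model in which $\sum_kV_k^3<\infty$ and $\mathcal Q(x)<\infty$ for every $x>0$. Thus the integral in \eqref{power} cannot be replaced by finiteness of $\mathcal Q$.
\end{example}

\begin{example}\textbf{Risk process with periods of high volatility.}\rm\
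We modify the risk process of \cite{amp}. Let $W$ be a Wiener process, $P^r$ a Poisson process and $P^g$ a left-continuous Poisson process, all independent and with unit parameters. Consider
\[
X_t=\theta t+b\circ L_t,\qquad L_t=W_t-(P^r_t-t)+(P^g_t-t),
\]
\[
b_s^2=1+(1+s)\sum_{n\ge1}c_n1_{\{T_n<s\le2T_n\}},\qquad c_n=\log^{-2}(n+1).
\]
Here the $T_n$ are arbitrary finite stopping times with $T_1\ge1$ and $T_{n+1}\ge2T_n$. The condition of Theorem 3.2 in \cite{amp} fails, because its continuous term is
\[
\int_0^\infty\frac{b_s^2\,ds}{(1+s)^2}\ge\log(3/2)\sum_nc_n=\infty .
\]
If the $T_n$ grow quickly enough, $V_k\log k$ is unbounded as well.

On the other hand, each interval $]T_n,2T_n]$ meets at most two blocks. Also $V_k\le3\cdot2^{-k}+3\max c_n$, where the maximum is over the intervals meeting $I_k$ and is zero if there are none. Hence $\log(1+\mathcal N(x))=O(1/x)$. A jump of $Y$ at time $s$ has modulus $O((1+s)^{-1/2})$, so $\mathcal Q(x)=O(x^{-2})$. Thus \eqref{entropy} holds, and $\theta_t=X_t/t$ is strongly consistent for every choice of the stopping times.
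\end{example}

\end{document}
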